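# Fundamental Limits on the Convergence Rate and Attack Tolerance of Differentially Private Bipartite Consensus with Increasing Link Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast private bipartite consensus can converge, and how much tampering it can survive, when the controller is arbitrary. The signed graph is connected and structurally balanced. Each state reaches each neighbor through an independent Laplace noise that the sender does not observe. The noise scale $b(k)$ grows like $k^\gamma$ with $0<\gamma<1/2$. Write $\tau_p(k)=\sum_{l\le k}b(l)^{-p}$. Two explicit cut parameters $\theta_1,\theta_2$ of the graph govern the answers.

If the mean-square error decays as $e^{-R\tau_2(k)}$, then the possible consensus values must be at least $\sqrt{2R}/\theta_2$ apart, and this constant is sharp on every graph. Suppose next that the consensus value must lie within $r$ of the signed average with a fixed probability above $1/2$, where $r$ exceeds the error of one-shot Laplace perturbation. Then the supremum of $R$ is $2\theta_2^2(r-\rho)^2$. For an attacker who knows the states and forges up to $c\,\tau_1(k)$ messages by time $k$, the threshold is $c=\theta_1(r-\rho')$. The terms $\rho,\rho'$ vanish without privacy. With privacy loss $\epsilon/\delta$ per unit change of an initial state, both are of order $\delta/(\epsilon\sqrt N)$ for $N$ agents. If the senders do observe their noises, every finite $R$ is attainable.

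## I. Introduction

Consensus protocols let a multi-agent system agree through local exchanges. On a structurally balanced signed network, the agents split into two camps whose limits have equal size and opposite signs [2]. When the exchanged states are noisy, the usual remedy is a decreasing step-size [3], [4]. For such linear protocols under persistent noise, the mean-square error cannot decay faster than $1/k$ [5].

Noise is also the main tool of differential privacy. Early private consensus algorithms used exponentially decaying noises [6], [7]. Wang, Ke and Zhang [1] showed that the noise scale may instead grow like $k^\gamma$ for any $\gamma<1/2$. Their algorithm is unbiased and has a finite privacy budget, and its best mean-square bound is $O(k^{2\gamma-1})$. They observed a trade-off between convergence rate and privacy, noted that communication noise can serve as the privacy noise, and proposed active adversaries for further study.

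Later work treats quantized estimation [8], delays [9] and privacy from inherent communication noise [10]. Resilient private consensus with decaying noises is studied in [11]. These works analyze particular algorithms, which leaves two questions. Is the trade-off between rate and privacy a property of the problem or of the algorithm? And since increasing noise also conceals forged messages, how many forgeries can any algorithm survive?

This paper treats both questions for all causal controllers, which may be nonlinear and use memory and private randomness. As in [1], each message is a state plus Laplace noise of scale growing like $k^\gamma$, with $0<\gamma<1/2$. Except in the last item below, the noises are independent across links and unknown to the senders, as in [3], [4]. The contributions are the following.

- We prove that fast convergence forces the consensus value to be quantized. Among controllers whose possible limits have smallest spacing $q$, the supremum of the mean-square exponent is exactly $q^2\theta_2^2/2$ on every graph (Theorems 3.2 and 3.4). The resulting rate is $\exp(-\Theta(k^{1-2\gamma}))$.

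- We obtain the trade-off among rate, accuracy and privacy, and the threshold for tampering by an attacker who knows the states (Theorem 3.5). This requires a confidence level above $1/2$ and an accuracy radius above that of one-shot Laplace perturbation. The graph factors are exact, and the privacy term is determined up to a factor depending only on the confidence level.

- If each sender knows its own noise, as it may in the broadcast model of [1], every finite exponent is attainable under the same accuracy and privacy requirements (Theorem 3.6). In that model privacy imposes no bound on the exponent.

The lower bound in [5] concerns linear protocols. The bounds in [12] allow general coding, but there the transmitted signals are not states that must themselves converge. Agreement on a lattice is familiar from quantized consensus [13], whereas here the lattice spacing is shown to be necessary. To the best of our knowledge, neither the optimal exponent nor the tampering threshold was known.

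Several ideas are borrowed. The converse combines the splicing of executions [14] with a probabilistic form of the locking argument in [15]. The algorithm combines a universal test in the spirit of [16] with rare retransmission requests [17], [18]. The privacy bound uses the product form of transcripts, as in [19].

Section II formulates the problem. Section III gives the algorithm, the converse and the trade-off. Section IV evaluates the formulas, and Section V concludes.

*Notation.* $\|\cdot\|_p$ is the $\ell_p$ norm, $z_+=\max\{z,0\}$, and $\mathbf 1$ is the all-ones vector. $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. A subset of $\mathbb R$ is *$g$-separated* if its distinct points are at least $g$ apart.

## II. Preliminaries and Problem Formulation

### A. Graph theory

Let $\mathcal G$ be an undirected signed graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}$ and neighbor sets $\mathcal N_i$. A *link* is an ordered pair $(i,j)$ with $j\in\mathcal N_i$, and it carries messages from $j$ to $i$. Let $\mathcal E$ be the set of links. For $u\in\mathbb R^{\mathcal E}$, write $u_i=(u_{ij})_{j\in\mathcal N_i}$.

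**Assumption 2.1.** $\mathcal G$ is connected and structurally balanced. That is, $\mathrm{sgn}(a_{ij})=\sigma_i\sigma_j$ on every link, for some $\sigma_i\in\{1,-1\}$.

**Definition 2.1 (Cut parameters).** For a nonempty proper subset $S\subset\mathcal V$, let $n_i(S)$ be the number of neighbors of $i$ on the other side of the cut $(S,\mathcal V\setminus S)$. For $p\in\{1,2\}$, let $\theta_p$ be the positive solution of
$$\theta^p=\min_S\sum_{i\in\mathcal V}\big(n_i(S)^{1/p}-\theta\big)_+^p. \tag{1}$$

The solution exists and is unique, because the right side is continuous, nonincreasing, and positive at $\theta=0$.

### B. Problem formulation

Agent $i$ has a scalar state $x_i(k)$, which its control input can move freely. At each time $k\ge1$ it receives
$$y_{ij}(k)=x_j(k)+\omega_{ij}(k),\qquad j\in\mathcal N_i. \tag{2}$$
A *controller* is any family of measurable rules
$$x_i(k)=F_{i,k}\big(x_i(0),\zeta_i,y_i(1),\dots,y_i(k-1)\big),\qquad k\ge1. \tag{3}$$
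The private seeds $\zeta_i$ are independent of one another and of the noises. The rules may depend on the graph and on the noise scales.

**Assumption 2.2.** The noises $\omega_{ij}(k)\sim\mathrm{Lap}(b(k))$ are independent over links and times. Moreover, $b(k)>0$ and $b(k)/k^\gamma$ has a finite positive limit, where $0<\gamma<1/2$.

Both assumptions are in force throughout, except that Theorem 3.6 relaxes the independence over links. For $p\in\{1,2\}$, set
$$\tau_p(k)=\sum_{l=1}^k b(l)^{-p}.$$
This is asymptotic to a constant times $k^{1-p\gamma}$. The signed average is $\bar x=N^{-1}\sum_i\sigma_ix_i(0)$.

**Definition 2.2 (Consensus and accuracy).** A run reaches *consensus* if all $\sigma_ix_i(k)$ converge to one finite limit $x^\star$. A controller has *$(s,r)$-accuracy* if, for every initial state, consensus is reached almost surely, $\mathbb Ex^\star=\bar x$, $\mathrm{Var}(x^\star)<\infty$, and
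$$\mathbb P\{|x^\star-\bar x|\le r\}\ge1-s. \tag{4}$$

**Definition 2.3 (Exponent).** The *exponent* of a controller that reaches consensus almost surely is
$$R=\inf_{x(0)}\ \liminf_{k\to\infty}\ \frac{-1}{\tau_2(k)}\ln\sum_{i}\mathbb E\big(\sigma_ix_i(k)-x^\star\big)^2 .$$

**Definition 2.4 (Resilience).** An *attack of intensity $c$* sees all states, seeds and messages up to and including the present time. It may replace messages by arbitrary numbers before delivery, with at most $c\,\tau_1(k)$ replacements in the whole network up to each time $k$. A controller is *$c$-resilient* if, for every initial state and every such attack, consensus is reached almost surely and (4) holds.

Since $\tau_1(k)=o(k)$, such an attack touches a vanishing fraction of the messages. A dropped message can be treated as one replaced by zero.

### C. Differential privacy

The eavesdropper observes the whole message sequence $y$.

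**Definition 2.5 (Differential privacy).** Given $\epsilon,\delta>0$, a controller is *$\epsilon$-differentially private* if
$$\mathbb P_x\{y\in\mathcal O\}\le e^{\epsilon|x_i-x_i'|/\delta}\,\mathbb P_{x'}\{y\in\mathcal O\}$$
for every measurable $\mathcal O$ and all initial states $x,x'$ that differ in a single coordinate $i$.

This implies the guarantee for $\delta$-adjacent states used in [1]. It is also the form that the analysis in [1] provides, since the privacy bound there is linear in $\delta$.

Call a controller *admissible* if it is $\epsilon$-differentially private and has $(s,r)$-accuracy.

**Problems of interest.**

- What is the supremum $R^\star$ of the exponents of admissible controllers?
- What is the supremum $c^\star$ of those $c$ for which an admissible $c$-resilient controller exists?

We take $0<s<1/2$. Let $\xi_1,\dots,\xi_N$ be independent $\mathrm{Lap}(\delta/\epsilon)$ variables, and define $\underline\rho$ and $\bar\rho$ by
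$$\underline\rho=\frac{\delta}{\epsilon\sqrt N}\sqrt{\ln\frac1{4s(1-s)}},\qquad \mathbb P\Big\{\Big|\frac1N\sum_i\xi_i\Big|>\bar\rho\Big\}=s. \tag{5}$$
Chebyshev's inequality gives $\bar\rho\le\frac{\delta}{\epsilon\sqrt N}\sqrt{2/s}$.

## III. Main Result

We first construct and analyze a controller. We then prove the converse for all controllers and derive the trade-off.

### A. Algorithm

Fix $p\in\{1,2\}$, a spacing $q>0$, and a spanning tree rooted at agent 1. The remaining parameters are $\eta\in(0,1)$, $H>0$, $G>\max\{1,2H/q\}$, and positive integers $J$ and $t_1$. Let $[z]$ be the point of $q\mathbb Z$ nearest to $z$, with ties broken toward zero.

Time is divided into *slots* $[t_n,t_{n+1})$, where $t_{n+1}=\lceil(1+\eta)t_n\rceil$. Each state is constant during a slot. Agent $i$'s *reading* of neighbor $j$ is the median of $\mathrm{sgn}(a_{ij})y_{ij}(k)$ over the slot. For an even sample, we average the two middle values.

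**Initialization.** Agent $i$ draws $\xi_i\sim\mathrm{Lap}(\delta/\epsilon)$ and sets $\tilde x_i=x_i(0)+\xi_i$ and $w_i=\tilde x_i$. Its state is zero for $1\le k<t_1$. In each of the first $N-1$ slots it holds the state $Gw_i$. After each of these slots it replaces $w_i$ by $\tilde x_i$ plus $G^{-1}$ times the sum of its readings of its children.

The root then puts $\hat x=w_1/N$, draws $U$ uniformly from $[0,1]$, and sets
$$v_1=\begin{cases}[\hat x]+Jq\,\mathrm{sgn}(\hat x-[\hat x]),&U\le|\hat x-[\hat x]|/(Jq),\\ [\hat x],&\text{otherwise.}\end{cases} \tag{6}$$
This value never changes. Every other agent starts with the value $v_i=0$. Each agent also keeps a statistic $W_i\in\mathbb R^{\mathcal N_i}$, initially zero.

**Cycles.** The remaining slots are grouped into cycles of $3(N-1)$ slots. Let $T_m$ be the first time of cycle $m$. Agent $i$ starts this cycle *alarmed* if
$$\|W_i\|_p>q\,\theta_p\,\tau_p(T_m), \tag{7}$$
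and *quiet* otherwise. A quiet agent holds the state $v_i$. An alarmed agent stays alarmed until the cycle ends.

1. *Alarm transmission, $N-1$ pairs of slots.* An alarmed agent holds $v_i+3H$ in the first slot of a pair and $v_i-3H$ in the second. A quiet agent becomes alarmed after a pair if its two readings of some neighbor differ by more than $3H$.

2. *Value transmission, $N-1$ slots.* An alarmed agent holds $Gv_i$. After each slot, an alarmed agent other than the root replaces $v_i$ by $[M/G]$, where $M$ is its reading of its parent.

3. *Statistic update.* An alarmed agent resets $W_i$ to zero. A quiet agent adds to $W_{ij}$ the sum, over the cycle, of
$$b(k)^{1-p}\,\mathrm{sgn}\big(\mathrm{sgn}(a_{ij})y_{ij}(k)-v_i\big).$$

**Remark 3.1.** Replacing $x_i$ by $\sigma_ix_i$ and $y_{ij}$ by $\sigma_jy_{ij}$ preserves the class (3) and the noise law. It also preserves the algorithm, apart from the order of the two alarm slots, which is immaterial. We therefore take all $\sigma_i=1$ in the proofs. In the analysis of the algorithm we write $v=v_1$.

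### B. Privacy and accuracy analysis

Fix $c\ge0$. Call slot $n$, of length $L$, *good* if on every link fewer than $L/2-c\,\tau_1(t_{n+1})$ noises exceed $H$, and fewer than that many lie below $-H$. This event depends only on the noises. In a good slot, every reading is within $H$ of the sender's state under any attack of intensity $c$.

**Lemma 3.1.** Given $\eta$, $c$ and $K>0$, there is $H$ such that, for all sufficiently large $t_1$ and all $n$,
$$\mathbb P\{\text{slot }n\text{ is not good}\}\le e^{-K\tau_2(t_{n+1})}.$$

*Proof:* Let $B$ be the largest noise scale in the slot. By Assumption 2.2, there is $\kappa>0$, independent of $H$, such that for large $t_1$
$$L/B\ge\kappa\tau_1(t_{n+1}),\qquad L/B^2\ge\kappa\tau_2(t_{n+1}).$$
Choose $H$ with $\kappa H\ge8c$ and $\kappa H^2>32K$. Then take $t_1$ so large that $B\ge H$.

Each noise exceeds $H$ with probability at most $\frac12e^{-H/B}\le\frac12-\frac H{4B}$. Also, $c\,\tau_1(t_{n+1})\le LH/(8B)$. By Hoeffding's inequality, each of the $2|\mathcal E|$ conditions fails with probability at most $e^{-LH^2/(32B^2)}$. A union bound completes the proof, after enlarging $t_1$ if necessary. □

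A cycle is *good* if all its slots are good.

**Lemma 3.2.** Every good cycle is of one of two types. In a *quiet cycle*, every agent holds its value throughout. In a *repair cycle*, some agent starts alarmed, and at the end $v_i=v$ and $W_i=0$ for all $i$.

*Proof:* Two readings of a quiet neighbor differ by at most $2H$, and two readings of an alarmed neighbor differ by at least $4H$. Hence either no agent is ever alarmed, or some agent starts alarmed and the alarm reaches everyone within $N-1$ pairs. In the second case, $H/G<q/2$ makes each agent copy its parent's value exactly in each of the last $N-1$ slots. □

**Theorem 3.1.** Suppose $0<q<2(r-\bar\rho)$. Fix $\eta,c,K$, and take $H$ from Lemma 3.1. For sufficiently large $G$, $J$ and $t_1$, the following hold.

1. The algorithm is $\epsilon$-differentially private.
2. Without attack, $\mathbb Ev=\bar x$ and all moments of $v$ are finite.
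3. Under every attack of intensity $c$, $\mathbb P\{|v-\bar x|\le r\}\ge1-s$.

*Proof:* The messages depend on $x(0)$ only through $\tilde x$. So 1) follows from the ratio of Laplace densities.

Unrolling the initialization gives
$$\hat x=\bar x+\frac1N\sum_i\xi_i+\frac1{NG}\sum_{e}z_e,$$
where the last sum contains one reading error $z_e$ for each tree edge. Without attack, $z_e$ is a median of independent Laplace variables, so it is symmetric and has finite moments. By (6), $\mathbb E[v\mid\hat x]=\hat x$ and $v-\hat x$ is bounded. This proves 2).

If the first $N-1$ slots are good and $U>1/(2J)$, then
$$|v-\bar x|\le\frac q2+\frac HG+\Big|\frac1N\sum_i\xi_i\Big|.$$
Choose $G$ so that $r-q/2-H/G>\bar\rho$. The right side then exceeds $r$ with probability strictly less than $s$. The excluded events have probability at most $Ne^{-K\tau_2(t_1)}+1/(2J)$, which can be made arbitrarily small. □

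### C. Convergence rate

**Theorem 3.2.** Suppose $0<q<2(r-\bar\rho)$ and $0<R<q^2\theta_2^2/2$. With $p=2$ and suitable parameters, the algorithm is admissible, its limit lies in $q\mathbb Z$, and its exponent is at least $R$.

*Proof:* Put $\mu=q\theta_2$. For small $\eta$, apply Theorem 3.1 with $c=0$ and $K=\mu^2/\eta$. Below, the constants in $O(\eta)$ depend only on $\mathcal G$, $q$ and $\gamma$, and $k$ is sufficiently large.

Let $k$ lie in cycle $m$, and write $\tau=\tau_2(k)$. Let $m_0$ be the first cycle with $\tau_2(T_{m_0})\ge\eta\tau$. Since $T_{m+1}/T_m\to(1+\eta)^{3N-3}$, we have $m_0<m-1$ and
$$\tau_2(T_{m_0})=O(\eta)\tau,\qquad \tau_2(T_{m-1})\ge(1-O(\eta))\tau.$$
Cycles $m_0,\dots,m$ are all good except with probability at most $ke^{-\mu^2\tau}$. Suppose they are good and that some state differs from $v$ at time $k$.

We use the following tail bound. Let $Z\in\mathbb R^{\mathcal E}$ have independent coordinates. Suppose each is a sum of independent centered terms indexed by distinct times $l\le k$, with term $l$ in an interval of length $2/b(l)$. Hoeffding's inequality, applied along a fin(ite) net of unit vectors, gives
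$$\mathbb P\{\|Z\|_2\ge z\}\le C_\eta\exp\big(-(1-\eta)^2z^2/(2\tau)\big). \tag{8}$$

**Case 1: all values equal $v$ at time $T_m$.** Then cycle $m$ is a repair cycle, so (7) holds for some $i$. In particular, cycle $m-1$ is quiet. Let $m_1\ge m_0$ be the least index such that cycles $m_1,\dots,m-1$ are quiet. All states equal $v$ during these cycles.

At time $T_{m_1}$, either $W_i=0$, or $m_1=m_0$ and $\|W_i\|_2\le\mu\tau_2(T_{m_0})$. Hence the vector with coordinates
$$Z_{ij}=\sum_{T_{m_1}\le l<T_m}\frac{\mathrm{sgn}\,\omega_{ij}(l)}{b(l)}$$
has norm at least $(\mu-O(\eta))\tau$. Apply (8) and take a union bound over the at most $k$ choices of $m_1$.

**Case 2: the values at time $T_m$ are not all equal.** By Lemma 3.2, cycles $m_0,\dots,m-1$ are all quiet. Condition on the history before $T_{m_0}$, and let $v_i$ be the values at that time. Put $S=\{i:v_i=v\}$ and
$$Y_{ij}=\sum_{T_{m_0}\le l<T_{m-1}}\frac{\mathrm{sgn}(v_j-v_i+\omega_{ij}(l))}{b(l)}.$$
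Neither cycle $m_0$ nor cycle $m-1$ starts with an alarm. Therefore $\|Y_i\|_2\le(\mu+O(\eta))\tau$ for every $i$. On a link crossing the cut we have $|v_j-v_i|\ge q$, so
$$|\mathbb EY_{ij}|\ge\sum_{T_{m_0}\le l<T_{m-1}}\frac{1-e^{-q/b(l)}}{b(l)}\ge(q-O(\eta))\tau.$$
It follows that
$$\|Y_i-\mathbb EY_i\|_2\ge\big(q\sqrt{n_i(S)}-q\theta_2-O(\eta)\big)\tau.$$
By (1), $\|Y-\mathbb EY\|_2\ge(\mu-O(\eta))\tau$, and (8) applies again.

Since $\ln k=o(\tau)$, the two cases give
$$\mathbb P\{x(k)\ne v\mathbf 1\}\le\exp\big(-(\mu^2/2-O(\eta))\tau_2(k)\big). \tag{9}$$
By the Borel–Cantelli lemma, $x(k)=v\mathbf 1$ for all large $k$ almost surely. Theorem 3.1 now gives admissibility.

It remains to pass from (9) to the mean-square error. In any slot, good or not, $\max_i|v_i|$ increases by at most $q/2$ plus the largest noise magnitude in that slot. During the cycles, $|x_i(k)|\le G|v_i|+3H$. Thus each fixed moment of $x_i(k)-v$ grows at most polynomially in $k$. Hölder's inequality, with (9) raised to the power $1-\eta$, shows that the exponent is at least $\mu^2/2-O(\eta)$. □

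### D. Convergence under active attacks

**Theorem 3.3.** Suppose $0<q<2(r-\bar\rho)$ and $0\le c<q\theta_1/2$. With $p=1$ and the parameters of Theorem 3.1, the algorithm is admissible and $c$-resilient.

*Proof:* By Theorem 3.1, it suffices to show that $x(k)=v\mathbf 1$ eventually, almost surely, under every attack.

By Lemma 3.1, all late cycles are good almost surely. Hoeffding's inequality and the Borel–Cantelli lemma also give, almost surely for all large $k$,
$$\max_{k'\le k}\Big|\sum_{l=k'}^k\big(\mathrm{sgn}(h+\omega_{ij}(l))-\mathbb E\,\mathrm{sgn}(h+\omega_{ij}(l))\big)\Big|\le3\sqrt{k\ln k} \tag{10}$$
for every link and every $h\in\{0,q,-q\}$. The right side is $o(\tau_1(k))$ because $\gamma<1/2$.

Let $D_i$ count the replacements on links into agent $i$ before time $T_m$. Each replacement changes one term of the statistic by at most 2.

Suppose the values are not eventually all equal. By Lemma 3.2, all late cycles are then quiet, with fixed values. Put $S=\{i:v_i=v\}$. From (7), (10) and the monotonicity of $\mathrm{sgn}$,
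$$q\theta_1\tau_1(T_m)\ge\|W_i\|_1\ge\big(qn_i(S)-o(1)\big)\tau_1(T_m)-2D_i.$$
Using $D_i\ge0$, summing over $i$ and applying (1), we get
$$2\sum_iD_i\ge\big(q\theta_1-o(1)\big)\tau_1(T_m).$$
This contradicts $2c<q\theta_1$.

So all values eventually equal $v$. Now (10) with $h=0$ gives $\|W_i\|_1\le(2c+o(1))\tau_1(T_m)$. Hence (7) fails for all large $m$, and all late cycles are quiet. □

### E. Limits for all controllers

Both converses reduce to one question: how large a bias on the links can a controller tolerate?

Let $\chi$ be an auxiliary random element, independent of the seeds and noises. Let $\mathcal F_k$ be generated by $\chi$, the seeds and $y(1),\dots,y(k)$. A *bias* is a sequence $d(k)\in\mathbb R^{\mathcal E}$ in which $d(k)$ is $\mathcal F_{k-1}$-measurable. Write $\mathbb P_x^d$ for the law of $(\chi,\zeta,y)$ when the initial state is $x$ and (2) is replaced by
$$y_{ij}(k)=x_j(k)+d_{ij}(k)+\omega_{ij}(k).$$

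Laplace densities are positive. So, for fixed $x$ and $\chi$, all these laws are mutually absolutely continuous on each $\mathcal F_k$. Conditioning on $\mathcal F_{k_0-1}$ and driving two runs by the same later noises gives the following fact.

**(A)** On the event $\{d(k)=d'(k)\text{ for all }k\ge k_0\}$, the laws $\mathbb P_x^d$ and $\mathbb P_x^{d'}$ have the same null sets.

Call a controller *$(p,\mu)$-robust* if it reaches consensus $\mathbb P_x^d$-almost surely for every $x$ and every bias with $\|d(k)\|_p\le\mu$ at all times.

**Lemma 3.3 (Robustness forces quantization).** Let a controller be $(p,\mu)$-robust with $\mu>0$. Then there is a $(\mu/\theta_p)$-separated set $\Lambda\subset\mathbb R$ with the following property. For every finite set $X$ of initial states and every $k_1$, there is a deterministic bias $d$ such that

- $d(k)=0$ for $k<k_1$, and $\|d(k)\|_p\le\mu$ for all $k$;
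- $\mathbb P_x^d\{x^\star\in\Lambda\}=1$ for all $x\in X$.

*Proof:* Let $\mathcal U$ be a countable dense subset of the ball $\mathcal B=\{u\in\mathbb R^{\mathcal E}:\|u\|_p\le\mu\}$. Call $v\in\mathbb R$ *locked* if the following holds for every $u\in\mathcal U$ and $\eta>0$. There are an initial state $x$ and a deterministic $\mathcal B$-valued bias $d$, eventually equal to $u$, such that
$$\mathbb P_x^d\{|x^\star-v|<\eta\}>0.$$
Let $\Lambda$ be the set of locked values.

**Step 1: a bias that makes the limit locked.** Choose a sequence $u^1,u^2,\dots$ in which each element of $\mathcal U$ occurs infinitely often. We define times $k_1<k_2<\cdots$ recursively, with $d(k)=0$ before $k_1$ and $d(k)=u^m$ on $[k_m,k_{m+1})$.

Given $k_m$, let $d^m$ agree with $d$ before $k_m$ and equal $u^m$ from then on. The controller reaches consensus under $d^m$. We can therefore choose $k_{m+1}>k_m$ with
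$$\mathbb P_x^{d^m}\{|x_1(k_{m+1})-x^\star|>2^{-m}\}\le2^{-m}\qquad\text{for all }x\in X.$$

The variable $x_1(k_{m+1})$ has the same law under $d^m$ and under $d$. Under $d$ it converges almost surely to $x^\star$, by robustness. Thus the law of $x^\star$ under $\mathbb P_x^{d^m}$ converges weakly to its law under $\mathbb P_x^d$.

Let $v$ be in the support of this last law. Every open interval around $v$ then has positive probability under $\mathbb P_x^{d^m}$ for all large $m$. Since every $u\in\mathcal U$ recurs, $v$ is locked.

**Step 2: splitting a disagreement.** Suppose two locked values $v<v'$ have distance $g$ with $g\theta_p<\mu$. Let $S$ attain the minimum in (1) at $\theta_p$. Put $v_i=v$ for $i\in S$ and $v_i=v'$ otherwise. Define $h_{ij}=v_j-v_i$, so that $\|h_i\|_p=g\,n_i(S)^{1/p}$.

Write $h=u+w$, where $u_i=h_i\min\{1,g\theta_p/\|h_i\|_p\}$, with $u_i=0$ if $h_i=0$. By (1),
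$$\|u_i\|_p\le g\theta_p<\mu\quad\text{for each }i,\qquad\|w\|_p=g\theta_p<\mu. \tag{11}$$
Each agent must tolerate its own part $u_i$. The remainder $w$ is small enough to be canceled by one bias on the whole network.

**Step 3: splicing $N$ runs.** Fix a small $\eta\in(0,g/2)$. For each $i$, extend $u_i$ by zero to the other links, and approximate the result within $\eta$ in every coordinate by an element of $\mathcal U$. Since $v_i$ is locked, there is a run whose deterministic bias $d^{(i)}$ eventually equals that element, and whose limit is within $\eta$ of $v_i$ with positive probability. Call it run $i$, with states $x_j^{(i)}(k)$. Take the $N$ runs independent.

Select agent $i$ from run $i$, for every $i$. The selected agent $i$ receives
$$y_{ij}^{(i)}(k)=x_j^{(j)}(k)+d_{ij}(k)+\omega_{ij}^{(i)}(k),$$
where
$$d_{ij}(k)=x_j^{(i)}(k)+d_{ij}^{(i)}(k)-x_j^{(j)}(k).$$
Let $\chi$ consist of the seeds and incoming noises of all unselected agents. Then $d(k)$ is a function of $\chi$, the selected seeds, and the messages received by the selected agents before time $k$. Hence the selected agents form a run of the controller with initial state $(x_i^{(i)}(0))_i$ and bias $d$.

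With positive probability, every run $i$ has its limit within $\eta$ of $v_i$. On this event the selected agents do not reach consensus. Moreover, $d_{ij}(k)$ converges to a number within $3\eta$ of
$$v_i+u_{ij}-v_j=-w_{ij}.$$
For small $\eta$, (11) gives $\|d(k)\|_p<\mu$ for all large $k$ on this event.

So, for some deterministic $k_0$, there is positive probability that consensus fails and $\|d(k)\|_p\le\mu$ for all $k\ge k_0$. Put $d'(k)=d(k)$ when $\|d(k)\|_p\le\mu$, and $d'(k)=0$ otherwise. By (A), consensus fails with positive probability under $d'$. This contradicts robustness, so $\Lambda$ is $(\mu/\theta_p)$-separated. □

A *possible limit* of a controller is a point in the support of $x^\star$ for some initial state, with no bias or attack.

**Theorem 3.4.** Let a controller reach consensus almost surely from every initial state, with exponent $R>0$. Then its possible limits form a $(\sqrt{2R}/\theta_2)$-separated set.

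*Proof:* Fix $\mu>0$ with $\mu^2/2<R$. Choose $\alpha>1$ and $a>0$ with $\alpha\mu^2/2+3a<R$. Fix $x$, and define the $\mathcal F_k$-measurable event
$$A_k=\big\{|x_i(k+1)-x_j(k)|>e^{-a\tau_2(k)}\text{ for some }i,j\big\}.$$
Chebyshev's inequality gives, for large $k$,
$$\mathbb P_x^0(A_k)\le e^{-(\alpha\mu^2/2+a)\tau_2(k)}.$$

We use a result of Bun and Steinke [20]. If two probability densities satisfy $|\ln(f/g)|\le t$, then $\int f^\alpha g^{1-\alpha}\le e^{\alpha(\alpha-1)t^2/2}$. For a Laplace density of scale $b$ and its translate by $z$, one may take $t=|z|/b$.

Let $\|d(k)\|_2\le\mu$ at all times, and let $L_k$ be the density of $\mathbb P_x^d$ relative to $\mathbb P_x^0$ on $\mathcal F_k$. Applying the cited inequality conditionally at each time gives
$$\mathbb E_x^0L_k^\alpha\le e^{\alpha(\alpha-1)\mu^2\tau_2(k)/2}.$$
By Hölder's inequality,
$$\mathbb P_x^d(A_k)\le\big(\mathbb E_x^0L_k^\alpha\big)^{1/\alpha}\,\mathbb P_x^0(A_k)^{1-1/\alpha}\le e^{-(1-1/\alpha)a\tau_2(k)}.$$

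This bound is summable and does not depend on $d$. The sequence $e^{-a\tau_2(k)}$ is also summable. Hence the controller is $(2,\mu)$-robust. Summing the tails, we also obtain numbers $\beta_k\to0$, independent of $d$, such that
$$\mathbb P_x^d\{|x_1(k)-x^\star|>\beta_k\}\le\beta_k. \tag{12}$$

Take $\Lambda$ and $d$ from Lemma 3.3 with $X=\{x\}$ and $k_1=k$. The law of $x_1(k)$ is the same under $\mathbb P_x^d$ and $\mathbb P_x^0$. So (12) gives
$$\mathbb P_x^0\{\mathrm{dist}(x_1(k),\Lambda)>\beta_k\}\le\beta_k.$$
The set $\Lambda$ is closed and does not depend on $k$ or $x$. Letting $k\to\infty$ shows that it contains every possible limit. Finally, let $\mu$ increase to $\sqrt{2R}$. □

**Remark 3.2.** By Theorems 3.2 and 3.4, the supremum of the exponent at spacing $q$ is exactly $q^2\theta_2^2/2$. A controller whose limit has a density, or equals $\bar x$ exactly, cannot have a positive exponent. This includes the algorithm of [1] run over the links (2).

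The next lemma shows that tampering can imitate a bias.

**Lemma 3.4.** Let a controller be $c$-resilient and let $0<\mu<2c$. Then it is $(1,\mu)$-robust. Moreover, there are numbers $\beta_k\to0$ such that
$$\mathbb P_x^d\{|x^\star-\bar x|\le r\}\ge1-s-\beta_{k_1}$$
whenever $d$ vanishes before $k_1$ and $\|d(k)\|_1\le\mu$ at all times.

*Proof:* Fix a bias with $\|d(k)\|_1\le\mu$ at all times. The total variation distance between $\mathrm{Lap}(b)$ and its translate by $z$ is
$$1-e^{-|z|/(2b)}\le\frac{|z|}{2b}.$$
Starting at time $k_1$, the attacker applies a maximal coupling independently on each link. The delivered messages then have the conditional law prescribed by $d$. The message on link $(i,j)$ is replaced with conditional probability at most $|d_{ij}(k)|/(2b(k))$.

Let $D(k)$ be the number of replacements up to time $k$. For $\lambda>0$,
$$\mathbb E\big[e^{\lambda D(k)}\mid\mathcal F_{k_1-1}\big]\le\exp\big((e^\lambda-1)\mu\tau_1(k)/2\big).$$
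Since $\mu<2c$, a small $\lambda$ shows that $D(k)>c\,\tau_1(k)$ has conditional probability at most $e^{-a\tau_1(k)}$, for some $a>0$. Put $\beta_{k_1}=\sum_{k\ge k_1}e^{-a\tau_1(k)}$.

Let the attacker stop permanently if a replacement would exceed its budget. This is an attack of intensity $c$. Conditionally on $\mathcal F_{k_1-1}$, the attacked run coincides with the run biased from $k_1$ onward, except with probability $\beta_{k_1}$. This proves the accuracy statement.

The attacked run reaches consensus almost surely. So the run biased from $k_1$ onward fails with conditional probability at most $\beta_{k_1}$, for almost every history. The law $\mathbb P_x^d$ has the same conditional future and the same null histories. Its failure probability is therefore at most $\beta_{k_1}$ for every $k_1$, and hence zero. □

### F. Trade-off among rate, resilience, accuracy and privacy

**Theorem 3.5.** Under Assumptions 2.1 and 2.2, let $0<s<1/2$ and $r>\bar\rho$, with $\underline\rho,\bar\rho$ as in (5). Then
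$$2\theta_2^2(r-\bar\rho)^2\ \le\ R^\star\ \le\ 2\theta_2^2(r-\underline\rho)^2, \tag{13}$$
$$\theta_1(r-\bar\rho)\ \le\ c^\star\ \le\ \theta_1(r-\underline\rho). \tag{14}$$
If the privacy requirement is removed, then $R^\star=2\theta_2^2r^2$ and $c^\star=\theta_1r$ for every $r>0$.

*Proof:* The lower bounds follow from Theorems 3.2 and 3.3 by letting $q$ increase to $2(r-\bar\rho)$. Without privacy, the same proofs apply with $\xi_i=0$ and $\bar\rho=0$. We prove the upper bounds in three steps.

**Step 1: a gap among the limits.** For a controller with exponent $R>0$, fix $0<g<\sqrt{2R}/\theta_2$. For a $c$-resilient controller with $c>0$, fix $0<g<2c/\theta_1$.

In either case there is a $g$-separated set $\Lambda$ with the following property. For any two initial states and any $\eta>0$, there is one deterministic bias $d$ such that, from both states, consensus is reached almost surely and
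$$\mathbb P_x^d\{x^\star\in\Lambda,\ |x^\star-\bar x|\le r\}\ge1-s-\eta. \tag{15}$$
In the first case this is Theorem 3.4, with $d=0$. In the second it follows from Lemmas 3.3 and 3.4, with $\mu=g\theta_1$ and $k_1$ large.

Pick $v\in\Lambda$ and put $a=v+g/2$. Every point of $\Lambda$ is at least $g/2$ from $a$. Applying (15) to $x=a\mathbf 1$ gives $g\le2r$, which settles the case without privacy. With privacy, it remains to prove $r-g/2\ge\underline\rho$.

**Step 2: a test for the eavesdropper.** Take any $\rho>r-g/2$ and put $x^\pm=(a\pm\rho)\mathbf 1$. On the event in (15), we have $x^\star\ge v+g$ under $x^+$ and $x^\star\le v$ under $x^-$. On any fixed link, the weighted average
$$\frac1{\tau_2(k)}\sum_{l\le k}\frac{y_{ij}(l)-d_{ij}(l)}{b(l)^2}$$
converges in probability to $x^\star$, since its noise part has variance $2/\tau_2(k)$.

For large $k$, comparing this average with $a$ distinguishes $x^+$ from $x^-$ with both error probabilities at most $s'=s+2\eta$. Choose $\eta$ so that $s'<1/2$. Let $f^\pm$ be the two densities of $y(1),\dots,y(k)$. The Cauchy–Schwarz inequality on the two decision regions gives
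$$\int\sqrt{f^+f^-}\le2\sqrt{s'(1-s')}. \tag{16}$$

**Step 3: privacy limits the test.** Let $\phi_l$ be the density of $\mathrm{Lap}(b(l))$. Since the seeds are independent, $f^\pm=\prod_jf_j^\pm$, where
$$f_j^\pm(y)=\mathbb E_{\zeta_j}\prod_{l\le k}\ \prod_{i\in\mathcal N_j}\phi_l\big(y_{ij}(l)-d_{ij}(l)-x_j(l)\big).$$
Here $x_j(l)$ is computed from (3) with $x_j(0)=a\pm\rho$.

All these factors are positive. For $d=0$, changing only $x_j(0)$ and using Definition 2.5 gives
$$|\ln(f_j^+/f_j^-)|\le2\epsilon\rho/\delta\qquad\text{for Lebesgue-almost every }y.$$
Within $f_j^\pm$, a deterministic bias only translates the outgoing messages of $j$. The bound therefore holds for our $d$ as well, and it implies
$$\sqrt{f_j^+f_j^-}\ge\frac{f_j^++f_j^-}{2\cosh(\epsilon\rho/\delta)}.$$
The product $\prod_j(f_j^++f_j^-)/2$ is the average of the message densities for $2^N$ initial states, so it integrates to one. Consequently,
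$$\int\sqrt{f^+f^-}\ge\cosh(\epsilon\rho/\delta)^{-N}\ge e^{-N\epsilon^2\rho^2/(2\delta^2)}.$$
Comparing with (16) and letting $\eta\to0$ gives $\rho\ge\underline\rho$. This holds for every $\rho>r-g/2$, so $g\le2(r-\underline\rho)$. Letting $g$ increase to its bound in Step 1 proves (13) and (14). □

**Remark 3.3.** Privacy uses up a part of order $\delta/(\epsilon\sqrt N)$ of the accuracy radius. The rest sets the spacing of the consensus values. The exponent is quadratic in this remainder, and the attack tolerance is linear in it. By contrast, one forged message can move the limit of the linear algorithm in [1] arbitrarily far.

The converse needs the senders not to observe their noises, as the last theorem shows. Its setting includes a single self-generated noise broadcast to all neighbors, as in [1].

**Theorem 3.6.** Keep Assumptions 2.1 and 2.2, but allow any dependence among the noises leaving one agent at one time. Suppose each controller may also use the past messages on its outgoing links. If $r>\bar\rho$, then $R^\star=\infty$.

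*Proof:* Fix $q<2(r-\bar\rho)$ and $\eta\in(0,1)$. Keep the slots and the initialization, and use cycles of three slots.

An agent is *active* in a cycle if some child's value differs from its own at the start. An active agent holds $v_i+3H$, $v_i-3H$ and $Gv_i$ in turn. An inactive agent holds $v_i$. If a child's first two readings of its parent differ by more than $3H$, the child adopts $[M/G]$ at the end of the cycle, where $M$ is the third reading. A parent knows the messages it has sent, so it can compute its children's values.

After $N-1$ consecutive good cycles, all values equal $v$, by induction on depth. In the next cycle no agent is active, so every state equals $v$.

Lemma 3.1 and Theorem 3.1 do not use independence over links. They give admissibility and, for large $k$,
$$\mathbb P\{x(k)\ne v\mathbf 1\}\le3Ne^{-\kappa K\tau_2(k)},$$
where $\kappa>0$ depends only on $N$, $\eta$ and $\gamma$. The moment argument in Theorem 3.2 shows that the exponent is at least $\kappa K$. Since $K$ is arbitrary, the claim follows. □

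## IV. Numerical Example

We first evaluate (1). Let $\lambda$ be the edge connectivity of $\mathcal G$. For $0\le\theta\le1$ and $n\ge1$, we have $n^{1/p}-\theta\ge n^{1/p}(1-\theta)$. Hence the right side of (1) is at least $2\lambda(1-\theta)^p$, and
$$\theta_p\ge\frac{(2\lambda)^{1/p}}{1+(2\lambda)^{1/p}}.$$
Equality holds when some minimum edge cut is a matching. This gives the following values.

| Graph | $\theta_1$ | $\theta_2$ |
|---|---|---|
| Any graph with a bridge, including every tree | $2/3$ | $2-\sqrt2$ |
| Ring with $N\ge4$ | $4/5$ | $2/3$ |

Unlike the Laplacian spectral gap, these parameters stay bounded away from zero as the network grows.

For the complete graph with $N\ge5$, every cut has an agent with $n_i(S)\ge N/2$. Together with the cut around one vertex, this gives
$$\tfrac12(N/2)^{1/p}\le\theta_p\le\tfrac12(N-1)^{1/p}.$$

Now take the five-agent signed graph of [1], a four-cycle with one pendant agent. Use $b(k)=k^{0.1}$, $r=9$ and $\epsilon=2.5$, as there, and choose $\delta=1$ and $s=0.1$. Then $\underline\rho>0.18$ and $\bar\rho\le0.8$. Theorem 3.5 gives
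$$46.1\le R^\star\le53.4,\qquad5.46\le c^\star\le5.88.$$
Here $\tau_2(k)\sim1.25\,k^{0.8}$ and $\tau_1(k)\sim k^{0.9}/0.9$. Thus the best mean-square error decays as $\exp(-\Theta(k^{0.8}))$, compared with the bound $O(k^{-0.8})$ in [1]. These numbers are evaluations of asymptotic formulas, not simulation results.

## V. Conclusion

For independent, unobserved Laplace link noises growing like $k^\gamma$ with $0<\gamma<1/2$, fast convergence and resilience to tampering are limited for the same reason. Each makes the controller tolerate a bias, and tolerating a bias forces gaps between consensus values. The cut parameters $\theta_2$ and $\theta_1$ give the sharp size of these gaps on every connected, structurally balanced graph. Accuracy and privacy then limit how large the gaps can be.

The results have several limitations. The privacy terms in (13) and (14) match only up to a factor depending on $s$. The attack converse assumes that the attacker knows the states. The algorithm needs a rooted spanning tree, $N$ and $\theta_p$, and its fixed gain and initial transient become large near the optimum. Finite-time versions under a prescribed actuator bound remain to be studied.
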